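# Minimax Variance-Aware Regret for Contextual Dueling Bandits with Finitely Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual dueling bandits with generalized linear preferences and adaptively chosen arm sets. Di et al. (2024) proved a regret bound of order $d\sqrt V+d$, where $d$ is the dimension and $V$ is the total variance of the comparisons. We show that, with at most $K$ arms in each of $T$ rounds, this can be improved to
$$\tilde O\Big(\min\big\{d\sqrt V,\ \sqrt d\,(KTV)^{1/4}\big\}+d\Big)$$
without knowledge of $V$. The gain is up to a factor of $\sqrt d$. At the price of a larger additive term, $K$ can be replaced by $\min\{K,d\log K\}$. A lower bound for the logistic and probit links shows that the resulting leading term is optimal up to logarithmic factors, jointly in $d$, $K$, $T$ and $V$. The improvement is statistical: the algorithm that attains it does not run in polynomial time.

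## 1 Introduction

In a contextual dueling bandit, a learner repeatedly picks two arms from a changing set and is told which one is preferred. The model is used in ranking, recommendation and learning from human feedback, where comparisons are easier to collect than scores. Its standard form assumes that the preference probability is a link function of a linear utility difference (Saha, 2021; Bengs et al., 2022).

Di et al. (2024) gave the first variance-aware guarantee for this model. Suppose the slope of the link lies in $[\kappa,L]$ and the comparison in round $t$ has variance $\sigma_t^2$. Their main theorem bounds the regret by
$$\tilde O\bigg(\frac d\kappa\sqrt{\textstyle\sum_{t=1}^T\sigma_t^2}+d\Big(\frac{L^2}{\kappa^2}+\frac1\kappa\Big)\bigg).\tag{1.1}$$
The lower bound that supports the factor $d$ uses exponentially many arms, whereas a learner often chooses among a few. For linear bandits with numerical rewards and unit noise, Jin (2026) showed that $K\le d$ adaptively chosen arms cost only $K^{1/4}\sqrt{dT}$. That bound does not improve when the variance is small. We therefore ask:

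> *What is the optimal variance-aware regret of a dueling bandit with $K$ arms per round?*

Let $V\le\sum_t\sigma_t^2$ be the total variance of the comparisons between distinct arms, and put
$$\Psi_k(V)=\min\big\{d\sqrt V,\ \sqrt d\,(kTV)^{1/4}\big\},\qquad K_*=\min\{K,\ d\log K\}.$$
Our contributions are the following.

- Under the assumptions of Di et al. (2024), we prove regret $\tilde O\big(\Psi_K(V)/\kappa+d(1+L)/\kappa\big)$. Up to logarithms this is never worse than (1.1). It is polynomially better when $V\gg KT/d^2$, and it reduces $L^2/\kappa^2$ to $L/\kappa$.
- For large arm sets we obtain the leading term $\Psi_{K_*}(V)$, divided by the slope of the link near zero. With polynomially many arms, the dependence on the dimension is at most $d^{3/4}$.
- We prove a matching lower bound. It rules out the rate $K^{1/4}\sqrt{dV}$ that one might guess from the two earlier results. A polynomial dependence on $T$ is the price of any polynomial improvement in $d$.

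**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|z\|_M=\sqrt{z^\top Mz}$, and $M^\dagger$ for the pseudoinverse. The symbol $O(\cdot)$ hides absolute constants. The symbol $\tilde O(\cdot)$ also hides powers of $\log(dT/\delta)$, where $\delta$ is the failure probability.

## 2 Related Work

**Contextual Bandits with Finitely Many Arms.** For arm sets fixed in advance, SupLinUCB has regret $\sqrt{dT}$ up to logarithms (Chu et al., 2011). For adaptive arm sets, the classical rates are $d\sqrt T$ (Abbasi-Yadkori et al., 2011) and $\sqrt{KdT}$ (Foster and Rakhlin, 2020). Jin (2026) identified the minimax rate as $\Psi_{K_*}(T)$, up to logarithms, using an exponential-time algorithm. His paper is the closest to ours in technique. Appendix A says what we take from it.

**Dueling Bandits.** Saha (2021), Bengs et al. (2022) and Li et al. (2024) obtained regret $\tilde O(d\sqrt T)$. The first two papers also give bounds of order $\sqrt{dT\log K}$ through the SupLinUCB argument. That argument needs arm sets that do not react to past outcomes, and Theorem 5.6 shows that the rate is unattainable otherwise. The regression-based method of Saha and Krishnamurthy (2022) scales as $\sqrt{KdT}$ for a $d$-parameter class. For the logistic link, Di et al. (2025), Zhang et al. (2026) and Ben Yahmed et al. (2026) removed $1/\kappa$ from the leading term. For linear utilities that term remains of order $d\sqrt T$.

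**Variance-Aware Bandits.** Zhao et al. (2023) obtained $\tilde O(d\sqrt V+d)$ for linear bandits with unknown variances, and (1.1) builds on their layered algorithm. Oh et al. (2025) study a neural version of the dueling problem. Jia et al. (2024) and He and Gu (2025) prove variance-dependent lower bounds for numerical rewards. To our knowledge, the rate $\sqrt d\,(KTV)^{1/4}$ has not appeared for either kind of feedback.

## 3 Problem Setup

In round $t\in[T]$ the environment offers a set $\mathcal A_t\subset\mathbb R^d$ of at most $K$ arms, where $K\ge2$. The set may depend on the unknown parameter $\theta^*$, on the past, and on the environment's own randomness. The learner picks $x_t,y_t\in\mathcal A_t$, and we write $z_t=x_t-y_t$. Given everything so far, the outcome $o_t$ is Bernoulli with mean $p_t=\mu(z_t^\top\theta^*)$.

**Assumption 3.1.** $\|\theta^*\|_2\le1$, and $\|x\|_2\le A$ for every offered arm $x$.

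**Assumption 3.2.** The link $\mu:\mathbb R\to\mathbb R$ is differentiable, satisfies $\mu(u)+\mu(-u)=1$, and maps $[-2A,2A]$ into $[0,1]$. Its derivative satisfies $0<\kappa\le\dot\mu\le L$.

This is the model of Di et al. (2024). Only the values of $\mu$ on $[-2A,2A]$ affect the data, so a link such as the logistic function is extended linearly outside that interval. The learner knows $\mu,\kappa,L,A,K$ and $T$.

Let $\operatorname{gap}(x)=\max_{x'\in\mathcal A_t}(x'-x)^\top\theta^*$. The regret is
$$\operatorname{Regret}(T)=\sum_{t=1}^Tr_t,\qquad r_t=\tfrac12\big(\operatorname{gap}(x_t)+\operatorname{gap}(y_t)\big).$$
Every offered arm satisfies
$$\kappa\operatorname{gap}(x)\le\mu(\operatorname{gap}(x))-\tfrac12\le\tfrac12.\tag{3.1}$$

A round with $x_t=y_t$ carries no information, so we discard its outcome and set $o_t=1/2$. With $\sigma_t^2=p_t(1-p_t)$, the noise $\epsilon_t=o_t-p_t$ then has total conditional variance
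$$V=\sum_{t=1}^T\sigma_t^2\,\mathbf 1\{x_t\ne y_t\}.$$
The proof of (1.1) also sums variances only over rounds with distinct arms. We do not count the use of $V$ as part of our improvement.

## 4 Algorithm

### 4.1 Overview of the Algorithm

The algorithm runs in epochs, and each epoch has a guess $B$ for the variance. Within an epoch it maintains many estimates of $\theta^*$, called *experts*. Each expert makes up to $m$ prescribed corrections. One of them will be accurate with a confidence radius about $\sqrt{m+1}$ times smaller than usual, and multiplicative weights let us compete with it.

Fix $\delta\in(0,1)$ and set
$$\delta'=\frac\delta{8T},\quad\iota=\log\frac1{\delta'},\quad D=8K,\quad\Gamma=D\log\frac{TK^2}{\delta'},\quad B_0=\big(4000\,\iota\,(1+LA)\big)^2.$$
The epoch with guess $B$ uses
$$m=\Big\lfloor d\sqrt{\tfrac B{\Gamma T}}\Big\rfloor,\qquad b=\sqrt{\tfrac{250B\iota}{m+1}},\qquad\eta=\min\Big\{\tfrac12,\ \tfrac1D\sqrt{\tfrac{m\Gamma}T}\Big\}.$$

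> **Algorithm 1.** For $B=B_0,2B_0,4B_0,\dots$, until $T$ rounds have been played:
>
> Set $\Sigma\leftarrow B\mathbf I$ and $\hat V\leftarrow0$. For every expert $e$, set $\theta^e\leftarrow0$ and $W_e\leftarrow1$.
>
> While $\hat V\le B$, play the next round $t$:
> 1. Observe $\mathcal A_t$. Each expert applies its repairs (4.2) and selects its pair (4.3).
> 2. Draw candidates $I,J\sim Q$ and a fair bit $\chi$, all independently (Section 4.4).
> 3. If $\chi=1$, play $(a_I,a_J)$. Otherwise play the pair of the expert that owns $I$.
> 4. Observe $o_t$ and update the weights by (4.5).
> 5. If $z_t\ne0$, add $(o_t-\mu(z_t^\top\theta^\circ))^2$ to $\hat V$, where $\theta^\circ$ is the estimate of an expert with no repairs. Then update every $\theta^e$ and $\Sigma$ by (4.1).

### 4.2 Normalized Newton Update

Let $\Sigma_t$ be the value of $\Sigma$ at the start of round $t$, and write $\|z\|_t=\|z\|_{\Sigma_t^{-1}}$. When $z_t\neq0$, the update is
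$$\theta^e\leftarrow\theta^e+\big(o_t-\mu(z_t^\top\theta^e)\big)\frac{\Sigma_t^{-1}z_t}{\|z_t\|_t},\qquad\Sigma\leftarrow\Sigma_t+\kappa\frac{z_tz_t^\top}{\|z_t\|_t}.\tag{4.1}$$
The direction of each step has unit $\Sigma_t$-norm. As a result, the squared error $\|\theta^e-\theta^*\|_\Sigma^2$ grows with the accumulated variance and has no factor of $d$. This makes layers unnecessary.

### 4.3 Repairs and Arm Selection

Following Jin (2026), an expert is a list of corrections, called *repairs*. The set of experts is $\mathcal E=([T]\times[K]^2)^m$. An entry $(t,k,k')$ tells the expert to perform
$$\theta^e\leftarrow\theta^e+b\,\Sigma_t^{-1}z/\|z\|_t\tag{4.2}$$
in round $t$, where $z$ is the $k$-th arm of $\mathcal A_t$ minus the $k'$-th. The entry does nothing if $z=0$ or an index is out of range. The expert then uses the symmetric rule of Di et al. (2024):
$$(x^e,y^e)\in\arg\max_{x,y\in\mathcal A_t}\big\{(x+y)^\top\theta^e+b\|x-y\|_t\big\}.\tag{4.3}$$
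We call $e$ *accurate* in round $t$ if, after its repairs,
$$|(x-y)^\top(\theta^e-\theta^*)|\le b\|x-y\|_t\quad\text{for all }x,y\in\mathcal A_t.$$

### 4.4 Scoring by Pairwise Bets

Each expert $e$ owns two *candidates*, one for $x^e$ and one for $y^e$. For a candidate $i$ owned by $e$, let $a_i$ be its arm and put
$$\theta_i=\theta^e,\qquad w_i=\|x^e-y^e\|_t,\qquad Q_i=\frac{W_e}{2\sum_fW_f}.$$
We also write $q(a)=\sum_{i:a_i=a}Q_i$, $z_{ij}=a_i-a_j$ and $w_{ij}=\|z_{ij}\|_t$.

If the owner of $j$ is accurate, then $\operatorname{gap}(a_j)\le2bw_j$ (Lemma B.3). In that case no arm beats $a_j$ with probability above $\pi_j=\min\{1,\mu(2bw_j)\}$. Candidate $i$ bets against this claim, at price $\pi_j$, when its own estimate contradicts it:
$$s_{ij}=\mathbf 1\{z_{ij}^\top\theta_i-bw_{ij}\ge2bw_j\}.$$
The estimated net gain of $i$, a bound on its second moment, and a bonus are
$$\begin{gathered}\hat G_i=\frac{2\chi\mathbf 1\{a_I=a_i\}}{q(a_i)}\Big[s_{iJ}(o_t-\pi_J)-s_{Ji}(1-o_t-\pi_i)\Big],\\ \nu_i=\frac8{q(a_i)},\qquad c_i=2\kappa b\sum_jQ_j(w_i+w_j+w_{ij}).\end{gathered}\tag{4.4}$$
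An expert with candidates $i$ and $i'$ is reweighted by
$$W_e\leftarrow W_e\cdot\frac{F_i+F_{i'}}2,\qquad F_i=1+\eta\hat G_i+\eta^2\hat G_i^2+2(\eta c_i+\eta^2\nu_i)>0.\tag{4.5}$$
An accurate expert never loses a bet in expectation. This is why the leading term of the regret does not involve $L$.

## 5 Main Results

### 5.1 Variance-Aware Regret Bounds

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\operatorname{Regret}(T)=\tilde O\bigg(\frac1\kappa\min\Big\{d\sqrt V,\ \sqrt d\,(KTV)^{1/4}\Big\}+\frac{d(1+LA)}\kappa\bigg).$$

**Remark 5.2.** Treat $A$ as a constant, as in (1.1). Since $V\le\sum_t\sigma_t^2$ and $L\ge\kappa$, the bound of Theorem 5.1 implies (1.1).

For a direct comparison, note that $\sigma_t^2=\frac14-(p_t-\frac12)^2\ge\frac14-Lr_t$. Thus $\sum_t\sigma_t^2\ge T/8$ whenever the regret is at most $T/(8L)$. Our leading term is then
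$$\tilde O\Big(\kappa^{-1}\min\{d,\ K^{1/4}\sqrt d\}\sqrt{\textstyle\sum_t\sigma_t^2}\Big).$$

**Remark 5.3.** Algorithm 1 stores $(TK^2)^m$ experts. If $m$ is fixed at $0$, it takes $O(K^2d^2)$ time per round, and the same proof gives regret $\tilde O\big(d\sqrt V/\kappa+d(1+LA)/\kappa\big)$. The smaller additive term is therefore available efficiently.

For large arm sets we use the fact that $\mu$ is nearly linear near zero. Fix $\rho\in(0,1/(4L)]$ such that
$$|\mu(u)-\tfrac12-\dot\mu(0)u|\le\kappa|u|/d\quad\text{for all }|u|\le\rho.\tag{5.1}$$
Such a $\rho$ exists by differentiability, and it does not depend on $T$. Let $\kappa_\rho=\inf_{|u|\le\rho}\dot\mu(u)\ge\kappa$.

**Theorem 5.4.** *Under Assumptions 3.1 and 3.2, with probability at least $1-3\delta$, the variant of Algorithm 1 in Appendix D satisfies*
$$\operatorname{Regret}(T)=\tilde O\bigg(\frac{\Psi_{K_*}(V)+d(1+LA)}{\kappa_\rho}+\frac{d^2}{\kappa^2\rho}\bigg).$$

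**Remark 5.5.** For the logistic link one can take $\rho=\sqrt{\kappa/d}$, and then $\kappa_\rho\ge1/6$. The regret is $\tilde O\big(\Psi_{K_*}(V)+(d/\kappa)^{5/2}\big)$. As in the recent logistic results of Section 2, the leading term is free of $\kappa$. It improves on their $d\sqrt T$ when $\log K\ll d$ or $V\ll T$.

### 5.2 Lower Bound

**Theorem 5.6.** *There are absolute constants $c,C>0$ with the following property. Let $A=1$ and $\mu(u)=\mu_0(\gamma u)$ on $[-2,2]$, where $\gamma\in(0,1]$ and $\mu_0$ is the logistic or the standard normal distribution function. Let $d\ge C$, $K\ge2$ and $Cd^2/\gamma^2\le v\le T$. For every algorithm there is an instance with at most $K$ arms per round in which $V\le v$ almost surely and*
$$\mathbb E[\operatorname{Regret}(T)]\ge\frac c\gamma\,\Psi_{K_\circ}(v),\qquad K_\circ=\min\Big\{K,\ \frac{d\log K}{\log d}\Big\}.$$

**Remark 5.7.** For these links $\kappa$ and $L$ are both of order $\gamma$. Hence Theorem 5.1 is optimal up to logarithms for $K\le d$, and the leading term of Theorem 5.4 is optimal up to logarithms for every $K$. When $v\le T/d^2$, the rate $d\sqrt v$ cannot be improved even with two arms.

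### 5.3 Proof Sketch of Theorem 5.1

Consider an estimate that knows $\theta^*$ and repairs itself whenever it is inaccurate. In an epoch with guess $B$, noise adds $\tilde O(B)$ to its squared error, and each repair removes more than $b^2$. It therefore makes at most $m$ repairs and coincides with one of the experts.

Competing with this expert costs $\tilde O(\sqrt{mKT}/\kappa)$. The bonuses cost about $b\sum_t\|z_t\|_t$, and the update (4.1) ensures $\sum_t\|z_t\|_t=\tilde O(d/\kappa)$. The regret of the epoch is thus
$$\tilde O\Big(\kappa^{-1}\sqrt{mKT}+\kappa^{-1}d\sqrt{B/(m+1)}\Big).$$
Our choice of $m$ makes this $\tilde O(\Psi_K(B)/\kappa)$. Finally, $\hat V$ tracks the true variance, so the last guess is $O(V+B_0)$. Appendices B and C give the full proof.

## 6 Conclusion

We determined, up to logarithms, the leading term of the minimax variance-aware regret for contextual dueling bandits with adaptive finite arm sets. Two limitations remain. We attain the new rate only with an exponential-time algorithm, and for $K>d$ the optimal leading term comes with an additive term that depends on the radius $\rho$.

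## A Comparison with Prior Works

Three ideas come from Jin (2026):

- enumerating repair sequences, which is related to the expert construction of Ben-David et al. (2009);
- using a bonus to move uncertainty onto the arms that are actually played;
- in the lower bound, hiding an arm that is correlated with the posterior error, while tracking the trace of the posterior precision.

His ridge estimator has squared error of order $d$ under unit noise, and his aggregation observes rewards. We replace these two components by (4.1) and (4.4). In his lower bound every block contains a hidden good arm. In ours such blocks are rare and comparisons are rationed, which produces the factor $(TV)^{1/4}$. This trade-off resembles apple tasting (Helmbold et al., 2000).

Other ingredients also have precedents. The update (4.1) combines an online Newton step (Jun et al., 2017) with an untruncated form of uncertainty weighting (He et al., 2022). The rule (4.5) is a variant of EXP4 (Auer et al., 2002), with a variance bonus as in Bartlett et al. (2008) and a quadratic multiplier as in Catoni (2012). Bets between imprecise hypotheses appear in Appel and Kosoy (2025). Appendix D uses the promising set of Saha (2021) and the least-squares score from bandit linear optimization. Lemma E.2 uses likelihood-ratio truncation as in Han and Verdú (1993).

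## B Proof of Theorem 5.1

Fix an epoch with guess $B$ and condition on the history before it. Sums over $t$ run over the rounds of this epoch. The lemmas also hold if the epoch is cut short at a stopping time.

Let $\mathbb E_t$ be the expectation given everything up to Step 1 of round $t$. Either value of $\chi$ gives the same expected regret, and we have
$$\bar r_t:=\mathbb E_tr_t=\sum_iQ_i\operatorname{gap}(a_i),\qquad\mathbb E_t\|z_t\|_t=\frac12\sum_iQ_iw_i+\frac12\sum_{i,j}Q_iQ_jw_{ij}.\tag{B.1}$$
Since $\Sigma_t\succeq B_0\mathbf I$, we also have
$$L\|z_t\|_t\le1/(2000\iota).\tag{B.2}$$

**Lemma B.1.** *With probability at least $1-4\delta'$, both of the following hold.*

1. *Some expert is accurate in every round of the epoch.*
2. *If the epoch ends with $\hat V>B$, its rounds contribute at least $B/8$ to $V$.*

**Lemma B.2.** *$\kappa\sum_t\|z_t\|_t\le4d\iota$.*

**Lemma B.3.** *Each candidate $i$ of an accurate expert has $\operatorname{gap}(a_i)\le2bw_i$.*

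**Lemma B.4.** *The quantities in (4.4) satisfy:*

- (S1) $\sum_iQ_i\mathbb E_t\hat G_i=0$.
- (S2) $\mathbb E_t\hat G_i^2\le\nu_i$ *and* $\sum_iQ_i\nu_i\le D$.
- (S3) $\mathbb E_t\hat G_i+c_i\ge\kappa\bar r_t$ *for each candidate $i$ of an accurate expert.*
- (S4) $\sum_iQ_ic_i\le8\kappa b\,\mathbb E_t\|z_t\|_t$.

**Lemma B.5.** *Let $m\ge1$. Suppose that (S1)–(S3) hold, with $c_i,\nu_i\ge0$ determined before Step 2. With probability at least $1-2\delta'$, if some expert is accurate throughout the epoch, then*
$$\kappa\sum_t\bar r_t\le5\sqrt{m\Gamma T}+2\sum_t\sum_iQ_ic_i.$$

*Proof of Theorem 5.1.* Apply Lemma F.1(a) to $\kappa r_t\in[0,1]$ and to $\kappa\|z_t\|_t\in[0,1]$, and use Lemma B.2. With probability at least $1-2\delta'$,
$$\kappa\sum_tr_t\le2\kappa\sum_t\bar r_t+\iota,\qquad\kappa\sum_t\mathbb E_t\|z_t\|_t\le10d\iota.$$
There are at most $T$ epochs. So, with probability at least $1-8T\delta'=1-\delta$, these inequalities and the events of Lemmas B.1 and B.5 hold in all of them.

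If $m\ge1$, we combine Lemma B.5 with (S4). If $m=0$, the only expert is accurate, and Lemma B.3 and (B.1) give $\bar r_t\le4b\,\mathbb E_t\|z_t\|_t$. In both cases
$$\kappa\sum_tr_t\le10\sqrt{m\Gamma T}+320\,bd\iota+\iota.\tag{B.3}$$

Put $x=d\sqrt{B/(\Gamma T)}$, so that $m=\lfloor x\rfloor$ and $\Psi_\Gamma(B)=d\sqrt{B/\max\{1,x\}}$. Since $m+1\ge\max\{1,x\}$, we have $d\sqrt{B/(m+1)}\le\Psi_\Gamma(B)$. If $m\ge1$, we also have $\sqrt{m\Gamma T}\le\sqrt{x\Gamma T}=\Psi_\Gamma(B)$. The right side of (B.3) is therefore $O(\iota^{3/2}\Psi_\Gamma(B))$.

Because $\Psi_\Gamma(2B)\ge2^{1/4}\Psi_\Gamma(B)$, the sum over epochs is within a constant factor of its last term. By Lemma B.1, the last guess is either $B_0$ or at most $16V$. Hence
$$\kappa\operatorname{Regret}(T)=O\big(\iota^{3/2}\Psi_\Gamma(V)+\iota^{5/2}d(1+LA)\big).$$
If $K\le d^2$, then $\Gamma=\tilde O(K)$. If $K>d^2$, then $V\le T$ gives $\Psi_K(V)=d\sqrt V\ge\Psi_\Gamma(V)$. In both cases $\Psi_\Gamma(V)=\tilde O(\Psi_K(V))$. ∎

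## C Proof of Lemmas in Section B

### C.1 Proof of Lemma B.1

**One update.** Let $\theta$ be an estimate just before (4.1), and let $z_t\ne0$. Put
$$\Delta=\theta-\theta^*,\quad w=\|z_t\|_t,\quad h_t=z_t^\top\Delta/w,\quad\varphi_t=\mu(z_t^\top\theta)-p_t.$$
Then $h_t^2\le\|\Delta\|_{\Sigma_t}^2$, and $\varphi_t=\bar\kappa wh_t$ for some $\bar\kappa\in[\kappa,L]$. The new error is $\Delta'=\Delta+(\epsilon_t-\varphi_t)\Sigma_t^{-1}z_t/w$. It satisfies $z_t^\top\Delta'/w=(1-\bar\kappa w)h_t+\epsilon_t$. Writing $\Sigma'$ for the updated matrix and expanding,
$$\|\Delta'\|_{\Sigma'}^2=\|\Delta\|_{\Sigma_t}^2-h_t^2+(1+\kappa w)\big((1-\bar\kappa w)h_t+\epsilon_t\big)^2.$$
By (B.2), $\alpha_t:=(1+\kappa w)(1-\bar\kappa w)$ lies in $[0,1]$, and $\bar\kappa wh_t^2\ge2000\iota\varphi_t^2$. Therefore
$$\|\Delta'\|_{\Sigma'}^2+2000\iota\varphi_t^2\le\|\Delta\|_{\Sigma_t}^2+2\alpha_th_t\epsilon_t+2\epsilon_t^2.\tag{C.1}$$
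When $z_t=0$, the same inequality holds with $h_t=\varphi_t=\alpha_t=0$.

**One repair.** If $z^\top(\theta^*-\theta)>b\|z\|_t$, then (4.2) changes $\|\Delta\|_{\Sigma_t}^2$ by
$$2bz^\top\Delta/\|z\|_t+b^2<-b^2.$$
Define the *oracle estimate* as follows. It starts at $0$ and follows (4.1) on the algorithm's data. At the start of each round, it applies such repairs, chosen in a fixed order, until no difference $z$ of two arms qualifies. This process terminates, and the oracle is then accurate.

**Bounding the error.** Number the rounds of the epoch from $1$. Let $V_n$ and $\hat V_n$ be the true and estimated variance accumulated in its first $n$ rounds. For the oracle, and separately for $\theta^\circ$, define at the end of round $n$
$$Y_n=\|\theta-\theta^*\|_\Sigma^2+b^2\cdot(\text{number of repairs so far})+2000\iota\sum_{t\le n}\varphi_t^2.$$
Then $Y_0\le B$ and $h_t^2\le Y_{t-1}$. By (C.1) and the repair inequality,
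$$Y_t\le Y_{t-1}+2\alpha_th_t\epsilon_t+2\epsilon_t^2.$$

Let $H=250B\iota$ and $X_t=2\alpha_th_t\epsilon_t\mathbf 1\{h_t^2\le H\}$. The quantities $\alpha_t$ and $h_t$ are determined before $o_t$ is drawn, so $X_t$ is a martingale difference with $|X_t|\le2\sqrt H$. Apply Lemma F.1(a) to $\epsilon_t^2$. Apply Lemma F.1(b) to $X_t$ with $\lambda=1/(100B)\le1/(2\sqrt H)$. With probability at least $1-4\delta'$, for all $n$ and both estimates,
$$\sum_{t\le n}\epsilon_t^2\le2V_n+\iota,\qquad V_n\le2\sum_{t\le n}\epsilon_t^2+2\iota,\qquad\sum_{t\le n}X_t\le10\iota V_n+100B\iota.$$
As long as $V_n\le10B$, induction on $n$ shows that all the indicators equal one and that
$$Y_n\le B+200B\iota+42B<H.\tag{C.2}$$

**Tracking the variance.** For $\theta^\circ$, (C.2) gives $\sum_{t\le n}\varphi_t^2\le B/8$. Moreover $\hat V_n=\sum_{t\le n}(\epsilon_t-\varphi_t)^2$. So, as long as $V_n\le10B$,
$$V_n\le4\hat V_n+B/2+2\iota,\qquad\hat V_n\le4V_n+2\iota+B/4.$$
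If round $n+1$ belongs to the epoch, then $\hat V_n\le B$, and the first inequality gives $V_{n+1}\le5B+1/4$. By induction, $V_n\le10B$ throughout the epoch.

By (C.2), the oracle makes fewer than $H/b^2=m+1$ repairs. The expert that lists these repairs, padded with idle entries, has the same trajectory. This proves the first claim. If $\hat V_n>B$, the second inequality and $2\iota\le B/4$ give $V_n\ge B/8$. ∎

### C.2 Proof of Lemma B.2

Each update multiplies $\det\Sigma$ by $1+\kappa\|z_t\|_t\ge\exp(\kappa\|z_t\|_t/2)$.

Let $\lambda$ be the largest eigenvalue of $\Sigma_t$. The added matrix has norm at most $\kappa\|z_t\|_2\sqrt\lambda\le2\kappa A\sqrt\lambda$. Thus $\sqrt\lambda$ grows by at most $\kappa A\le\sqrt B$ per round, and $\det\Sigma\le B^d(1+T)^{2d}$ throughout the epoch. Comparing the two bounds gives $\kappa\sum_t\|z_t\|_t\le4d\log(1+T)\le4d\iota$. ∎

### C.3 Proof of Lemma B.3

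Let $x^*$ be an optimal arm. Comparing $(x^e,y^e)$ with $(x^*,y^e)$ in (4.3) gives
$$(x^*-x^e)^\top\theta^e\le b\|x^e-y^e\|_t-b\|x^*-y^e\|_t.$$
By accuracy and the triangle inequality,
$$\operatorname{gap}(x^e)\le b\|x^e-y^e\|_t-b\|x^*-y^e\|_t+b\|x^*-x^e\|_t\le2b\|x^e-y^e\|_t.$$
The argument for $y^e$ is symmetric. ∎

### C.4 Proof of Lemma B.4

Let $u_{ij}=z_{ij}^\top\theta^*$ and $g_{ij}=s_{ij}(\mu(u_{ij})-\pi_j)$. Since $1-\mu(u_{ij})=\mu(u_{ji})$,
$$\mathbb E_t\hat G_i=\sum_jQ_j(g_{ij}-g_{ji}).$$
Antisymmetry gives (S1).

The score $\hat G_i$ is nonzero with probability at most $q(a_i)/2$, and $|\hat G_i|\le4/q(a_i)$. Also $\sum_iQ_i/q(a_i)\le K$. This gives (S2). Property (S4) follows from (B.1).

For (S3), let the owner of $i$ be accurate. Lemma B.3 gives $u_{ji}\le2bw_i$, and $\mu(u_{ji})\le1$. Hence $g_{ji}\le0$. For $g_{ij}$ there are two cases.

- If $s_{ij}=1$, accuracy gives $u_{ij}\ge2bw_j$, so $g_{ij}\ge\kappa(u_{ij}-2bw_j)$.
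- If $s_{ij}=0$, then $g_{ij}=0$, and accuracy gives $u_{ij}<2b(w_j+w_{ij})$.

In both cases $g_{ij}\ge\kappa(u_{ij}-2bw_j-2bw_{ij})$. Finally,
$$u_{ij}=\operatorname{gap}(a_j)-\operatorname{gap}(a_i)\ge\operatorname{gap}(a_j)-2bw_i.$$
Averaging over $j\sim Q$ gives (S3). ∎

### C.5 Proof of Lemma B.5

If $\eta=1/2$, then $\sqrt{m\Gamma T}\ge DT/2$, and the claim follows from (3.1). So assume $\eta=D^{-1}\sqrt{m\Gamma/T}<1/2$.

Let $i$ be a candidate of an accurate expert. Put
$$y=2(\eta c_i+\eta^2\nu_i),\qquad X=\frac{\eta\hat G_i}{1+y},\qquad\varrho=\eta\kappa\bar r_t\in[0,\tfrac14].$$
We have $F_i\ge(1+y)(1+X+X^2)$ and $(1+X+X^2)(1-X+X^2)\ge1$. By (S2) and (S3),
$$\mathbb E_t\frac1{F_i}\le\frac1{1+y}+\frac{\eta c_i-\varrho}{(1+y)^2}+\frac{\eta^2\nu_i}{(1+y)^3}\le\frac{1+y/2}{1+y}-\varrho\Big(1-\frac{2y}{1+y}\Big)\le1-\varrho.$$
By convexity, the same bound holds for $\mathbb E_t[2/(F_i+F_{i'})]$.

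For a fixed expert $e$, stop the process $W_e^{-1}\exp(\eta\kappa\sum_t\bar r_t)$ just before the first round in which $e$ is inaccurate. Accuracy is determined in Step 1, so the stopped process is a nonnegative supermartingale. Apply Ville's inequality and a union bound over $\mathcal E$. With probability at least $1-\delta'$, every expert that stays accurate has
$$\log W_e\ge\eta\kappa\sum_t\bar r_t-\log(|\mathcal E|/\delta').$$

The total weight is multiplied in each round by $\sum_iQ_iF_i$. By (S1) and (S2), this factor has conditional mean at most $1+3\eta^2D+2\eta\sum_iQ_ic_i$. By Ville's inequality again, with probability at least $1-\delta'$,
$$\log\sum_eW_e\le\log(|\mathcal E|/\delta')+3\eta^2DT+2\eta\sum_t\sum_iQ_ic_i.$$
Combine the two bounds, use $\log(|\mathcal E|/\delta')\le m\Gamma/D$, and substitute the value of $\eta$. ∎

## D Proof of Theorem 5.4

### D.1 Restricting to Small Utility Differences

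Let $\Lambda_t=4A^2\mathbf I+\sum_{s<t}z_sz_s^\top$, where the sum covers all earlier rounds. Let $\tilde\theta_t$ solve
$$4A^2\kappa\,\theta+\sum_{s<t}\big(\mu(z_s^\top\theta)-o_s\big)z_s=0.$$
The left side is the gradient of a strongly convex function, so the solution exists and is unique. Taking the inner product with $\tilde\theta_t-\theta^*$ and using $\dot\mu\ge\kappa$ gives
$$\kappa\|\tilde\theta_t-\theta^*\|_{\Lambda_t}\le\Big\|\sum_{s<t}\epsilon_sz_s\Big\|_{\Lambda_t^{-1}}+2A\kappa.$$
Assumption 3.2 implies $2A\kappa\le1/2$. So, by Lemma F.2, with probability at least $1-\delta$,
$$\|\tilde\theta_t-\theta^*\|_{\Lambda_t}\le\beta:=3\sqrt{d\iota}/\kappa\quad\text{for all }t.\tag{D.1}$$
We stop the analysis at the first round in which (D.1) fails.

Define $U_t(z)=2\beta\|z\|_{\Lambda_t^{-1}}$ and
$$\mathcal C_t=\{x\in\mathcal A_t:(y-x)^\top\tilde\theta_t\le U_t(y-x)/2\text{ for all }y\in\mathcal A_t\}.$$
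Under (D.1), $\mathcal C_t$ contains every optimal arm, and $|(x-y)^\top\theta^*|\le U_t(x-y)$ for all $x,y\in\mathcal C_t$. Lemma F.2 also gives
$$\sum_tU_t(z_t)^2\le S:=72d^2\iota^2/\kappa^2.\tag{D.2}$$

The variant of Algorithm 1 distinguishes two kinds of rounds.

- If $\max_{x,y\in\mathcal C_t}U_t(x-y)>\rho$, it plays a maximizing pair. Then $r_t\le U_t(z_t)\le U_t(z_t)^2/\rho$, so these rounds cost at most $S/\rho$ in total.
- Otherwise it passes $\mathcal C_t$ to a copy of Algorithm 1. This copy uses $\kappa_\rho$ in place of $\kappa$. Its link equals $\mu$ on $[-\rho,\rho]$ and is extended linearly.

All utility differences seen by the copy lie in $[-\rho,\rho]$, so its model is correct. Appendices B and C use $\mu\in[0,1]$ only at utility differences of offered arms, so they apply to the copy. This proves the theorem when $K\le d\log K$.

### D.2 A Least-Squares Score

When $K>d\log K$, the copy uses $D=d(\lceil\log_2T\rceil+1)$ and replaces (4.4) as follows.

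Round $U_t(z_{ij})$ up to the grid $\{\rho2^{-k}:0\le k\le\lceil\log_2T\rceil\}$, and call the result $\ell_{ij}$. Then $\ell_{ij}=\ell_{ji}\le2U_t(z_{ij})+\rho/T$. For each grid value $\ell$ put
$$P_\ell=\sum_{i,j:\,\ell_{ij}=\ell}Q_iQ_j,\qquad M_\ell=\sum_{i,j:\,\ell_{ij}=\ell}Q_iQ_jz_{ij}z_{ij}^\top,$$
and let $n_{ij}=\|z_{ij}\|_{M_{\ell_{ij}}^\dagger}$. The new quantities are
$$\hat G_i=2\chi\frac{\kappa_\rho}{\dot\mu(0)}\Big(o_t-\frac12\Big)\sum_{j:\,\ell_{ij}=\ell_{IJ}}Q_j\,z_{ij}^\top M_{\ell_{IJ}}^\dagger z_{IJ},$$
$$\nu_i=\sum_jQ_jn_{ij}^2,\qquad c_i=2\kappa_\rho bw_i+\frac\kappa d\sum_jQ_j\ell_{ij}\sqrt{P_{\ell_{ij}}}\,n_{ij}.$$

We check (S1)–(S3), with $\kappa_\rho$ in place of $\kappa$. Property (S1) holds because $z_{ij}=-z_{ji}$. Property (S2) follows from Jensen's inequality over $j$, from $\kappa_\rho\le\dot\mu(0)$, and from
$$\sum_{i,j:\,\ell_{ij}=\ell}Q_iQ_jn_{ij}^2=\operatorname{rank}M_\ell\le d.\tag{D.3}$$

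For (S3), note that all weights are positive, so $z_{ij}$ lies in the range of $M_{\ell_{ij}}$. The linear part $\dot\mu(0)u_{IJ}$ of $\mu(u_{IJ})-\frac12$ therefore contributes exactly $\kappa_\rho\sum_jQ_ju_{ij}$ to $\mathbb E_t\hat G_i$. For an accurate expert this is at least $\kappa_\rho(\bar r_t-2bw_i)$.

By (5.1), the nonlinear remainder has absolute value at most $\kappa\ell_{IJ}/d$. By Cauchy–Schwarz, with $\ell=\ell_{ij}$,
$$\mathbb E_t\big[\mathbf 1\{\ell_{IJ}=\ell\}\,|z_{ij}^\top M_\ell^\dagger z_{IJ}|\big]\le\sqrt{P_\ell}\,n_{ij}.$$
So the second term of $c_i$ covers the remainder, and (S3) holds.

In place of (S4), Cauchy–Schwarz and (D.3) give
$$\sum_iQ_ic_i\le4\kappa_\rho b\,\mathbb E_t\|z_t\|_t+\frac\kappa{\sqrt d}\sum_\ell\ell P_\ell\le4\kappa_\rho b\,\mathbb E_t\|z_t\|_t+\frac\kappa{\sqrt d}\Big(4\,\mathbb E_tU_t(z_t)+\frac\rho T\Big).$$
The proof of Theorem 5.1 now applies with $\Gamma=\tilde O(d\log K)$. Its bound on $\kappa_\rho$ times the regret acquires the extra term
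$$\frac{4\kappa}{\sqrt d}\Big(4\sum_t\mathbb E_tU_t(z_t)+\rho\Big),\tag{D.4}$$
where the sum is over all rounds passed to the copy.

In these rounds $|p_t-\frac12|\le L\rho\le\frac14$, so $\sigma_t^2\ge3/16$. At most $16V/3$ of them therefore have $z_t\ne0$. By Lemma F.1(a), Cauchy–Schwarz and (D.2), with probability at least $1-\delta'$,
$$\sum_t\mathbb E_tU_t(z_t)\le2\sqrt{16VS/3}+2\rho\iota.$$
Thus (D.4) is $O(\iota\sqrt{dV}+\iota)$. Since $V\le T$, we have $\sqrt{dV}=O(\Psi_{K_*}(V))$. Adding the cost $S/\rho$ from Section D.1 completes the proof. ∎

## E Proof of Theorem 5.6

The notation of this section is local. We choose a small absolute constant $\varepsilon$, and then take $C$ large in terms of $\varepsilon$. Replacing $v$ by $\varepsilon v$ changes the claimed bound by a constant factor, so we assume $v\le\varepsilon T$. We bound the regret under a prior on $\theta^*$, so we may take the learner to be deterministic.

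### E.1 Construction

**Parameters.** Let $n=d-1$ and $r=\lfloor n/2\rfloor$. There are two cases.

- If $K\le d^8$, let $k=\min\{K-1,r\}$ and $k_*=k$.
- If $K>d^8$, let $k=\min\{K-1,\lfloor e^{\varepsilon r}\rfloor\}\ge d^8$ and $k_*=r\log k$.

In both cases $k_*\le r^2$ and $\log(2k)\le2\varepsilon r$. Also, $k_*$ is at least a constant multiple of $\min\{K_\circ,d^2\}$. With $C_1=40e^8$, set
$$\lambda=\min\Big\{\frac12,\frac1r\sqrt{\frac{k_*T}v}\Big\},\quad\tau^2=\frac\varepsilon d,\quad s^2=\frac{\lambda\tau^2}{C_1},\quad\alpha=\frac1{\gamma\tau\sqrt v},\quad g=\frac{\alpha sr}2,$$
$$q=\frac vT,\qquad n_0=\Big\lfloor\frac{\varepsilon vk_*}{r^2\lambda}\Big\rfloor,\qquad\ell=\Big\lceil\frac{n_0}q\Big\rceil,\qquad J=\Big\lfloor\frac{2\varepsilon v}{n_0}\Big\rfloor.$$
The lower bound on $v$ gives $n_0\ge1$. The inequality $r^2\lambda\ge k_*/2$ gives $n_0\le2\varepsilon v$. Using also $\sqrt{k_*}\ge\frac12\log(2k)$, we obtain
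$$\varepsilon v\le Jn_0\le v,\qquad J\ell\le T,\qquad Jq\lambda\le4,\qquad\lambda r\ge\frac{\log(2k)}{4\sqrt\varepsilon}.\tag{E.1}$$

**Prior and feedback.** Let $\theta^*=(\frac12,\vartheta)$ with $\vartheta\sim N(0,\tau^2\mathbf I_n)$. By Lemma F.4, the outcome can be generated as $o_t=\mathbf 1\{Y_t>0\}$, where
$$Y_t=\omega_tz_t^\top\theta^*+N_t.$$
Here $N_t\sim N(0,1)$ and $\omega_t>0$ are fresh independent variables with $\mathbb E\omega_t^2\le\gamma^2$. We reveal $(\omega_t,Y_t)$ after each round, which can only help the learner.

**Blocks.** There are $J$ blocks of $\ell$ rounds. Any remaining rounds offer only the zero arm. At the start of a block, the law of $\vartheta$ given everything revealed will be Gaussian, say $N(\bar\vartheta,\Omega)$.

Call the block *open* if $\|\bar\vartheta\|_2\le1/4$ and $\Omega$ has $r$ eigenvalues that are at least $\tau^2/C_1$. In that case let $P$ be the projector onto $r$ corresponding eigenvectors, so that $s^2P\preceq\lambda\Omega$. A block that is not open offers only the zero arm.

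For an open block, consider the following independent variables:

- $\xi_0,\dots,\xi_k\sim N(0,P)$;
- $\zeta\sim N(0,\Omega-s^2P)$;
- an index $I$ that equals $0$ with probability $1-q$ and is otherwise uniform on $[k]$.

For every value of $I$, the vector $\bar\vartheta+\zeta+s\xi_I$ has law $N(\bar\vartheta,\Omega)$. The environment draws these variables from their conditional law given that this vector equals $\vartheta$. Given the revealed past, they then have the stated joint law, and
$$\vartheta=\bar\vartheta+\zeta+s\xi_I.$$

The environment reveals $\xi_1,\dots,\xi_k$ at the start of the block and $I$ at its end. If $\|\xi_i\|_2^2>2r$ for some $i\in[k]$, it offers only the zero arm. Otherwise it offers the zero arm and
$$x^{(i)}=\big(-2(g+\alpha\xi_i^\top\bar\vartheta),\ \alpha\xi_i\big),\qquad i\in[k].$$
These arms have norm at most one when $C$ is large, because $g^2$ and $2\alpha^2r$ are at most $d^2/(\varepsilon\gamma^2v)$. Their utilities are
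$$x^{(i)\top}\theta^*=-g+\alpha\xi_i^\top\zeta+\alpha s\,\xi_i^\top\xi_I.\tag{E.2}$$

Call a round *active* if the learner plays a pair other than $(0,0)$. After $n_0$ active rounds, only the zero arm is offered until the block ends. Consequently $V\le Jn_0/4\le v$ always.

Let $\bar z_t$ denote the last $n$ coordinates of $z_t$. Then $\|\bar z_t\|_2^2\le8\alpha^2r$, so within each block
$$\gamma^2s^2\sum_t\|\bar z_t\|_2^2\le\frac{8\lambda rn_0}{C_1v}\le\frac{\varepsilon k_*}r.\tag{E.3}$$

### E.2 Regret Analysis

**Lemma E.1.** *At the start of each block the posterior is Gaussian with $\Omega\preceq\tau^2\mathbf I_n$. Each block is open with probability at least $1/2$.*

Now fix an open block and its revealed past. Given $(\zeta,\xi_1,\dots,\xi_k)$, let $\mathbb P_\xi$ be the law of the block's actions and observations when $\vartheta=\bar\vartheta+\zeta+s\xi$. The laws given $I=0$ and given $I\ne0$ are, respectively,
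$$\mathbb P^0=\mathbb E_{\xi_0}\mathbb P_{\xi_0},\qquad\mathbb P^1=\frac1k\sum_{i=1}^k\mathbb P_{\xi_i}.$$

**Lemma E.2.** *$\mathbb E\operatorname{TV}(\mathbb P^0,\mathbb P^1)\le1/2$, where the expectation is over $(\zeta,\xi_1,\dots,\xi_k)$.*

*Proof of Theorem 5.6.* In an open block, let $\mathcal G$ be the event that $\|\vartheta\|_2\le1/2$ and that, for all $i\in[k]$,
$$\tfrac78r\le\|\xi_i\|_2^2\le2r,\qquad|\alpha\xi_i^\top\zeta|\le g/4,\qquad|\alpha s\,\xi_i^\top\xi_0|\le g/4.$$
Given a vector $\xi_i$ with $\|\xi_i\|_2^2\le2r$, the last two quantities are centered Gaussians. Their variances are at most $2r\alpha^2\tau^2=8C_1g^2/(\lambda r)$. We apply Markov's inequality to $\|\vartheta-\bar\vartheta\|_2^2$, together with chi-square and Gaussian tail bounds. For every value of $I$,
$$\mathbb P(\mathcal G^c\mid I)\le16\varepsilon+2ke^{-c'r}+4ke^{-\lambda r/(256C_1)}\le\tfrac18.$$
Here $c'>0$ is an absolute constant. The last step uses $\log(2k)\le2\varepsilon r$ and (E.1).

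Let $E$ be the event that the block has $n_0$ active rounds. By (E.2), there are two ways to incur regret.

- On $\{I=0\}\cap\mathcal G\cap E$, every nonzero arm has utility at most $-g/2$. The block costs at least $gn_0/4$.
- On $\{I\ne0\}\cap\mathcal G\cap E^c$, the arm $x^{(I)}$ has utility at least $g/2$ and is offered throughout the block. The learner plays $(0,0)$ at least $\ell/2$ times, so the block costs at least $gn_0/(4q)$.

Lemma E.2 gives $\mathbb P(E\mid I=0)+\mathbb P(E^c\mid I\ne0)\ge1/2$. Since $1-q\ge1/2$, the expected regret of an open block on the event $\|\vartheta\|_2\le1/2$ is at least
$$\frac{gn_0}8\Big(\frac12-\frac28\Big)=\frac{gn_0}{32}.$$
Regret is nonnegative. Summing over blocks and using Lemma E.1 and (E.1),
$$\mathbb E\big[\operatorname{Regret}(T)\mathbf 1\{\|\theta^*\|_2\le1\}\big]\ge\frac{\varepsilon gv}{64}=\frac\varepsilon{128\gamma\sqrt{C_1}}\min\Big\{r\sqrt{v/2},\ \sqrt r\,(k_*Tv)^{1/4}\Big\}.$$
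Since $v\le T$, replacing $K_\circ$ by $\min\{K_\circ,d^2\}$ does not change $\Psi_{K_\circ}(v)$. The right side is therefore at least $c\,\Psi_{K_\circ}(v)/\gamma$.

Some $\theta^*$ in the unit ball has at least this expected regret. For that fixed parameter, the construction is an environment of the kind allowed in Section 3. ∎

### E.3 Proof of Lemma E.1

Suppose the posterior is $N(\bar\vartheta,\Omega)$ at the start of an open block, and condition on $(I,\xi_1,\dots,\xi_k)$. If $I=0$, the posterior is unchanged. Otherwise it is Gaussian with covariance $\Omega-s^2P\succeq(1-\lambda)\Omega$.

The actions are functions of revealed data. Each observation therefore keeps the posterior Gaussian and adds $\omega_t^2\bar z_t\bar z_t^\top$ to its precision. This proves the first claim by induction. It also shows that the covariances at the starts of consecutive blocks satisfy
$$\mathbb E\operatorname{tr}\Omega_{j+1}^{-1}\le(1+2q\lambda)\,\mathbb E\operatorname{tr}\Omega_j^{-1}+8\gamma^2\alpha^2rn_0.$$
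By (E.1), $\mathbb E\operatorname{tr}\Omega_j^{-1}\le e^8(n+8r)/\tau^2\le5e^8n/\tau^2$. With probability at least $3/4$, the trace is at most $20e^8n/\tau^2$. In that case at least $n/2$ eigenvalues of $\Omega_j^{-1}$ are at most $C_1/\tau^2$.

Finally, $\mathbb E\|\bar\vartheta\|_2^2\le\mathbb E\|\vartheta\|_2^2\le\varepsilon$. So the block is open with probability at least $3/4-16\varepsilon\ge1/2$. ∎

### E.4 Proof of Lemma E.2

**Case $K\le d^8$.** Let $\mathbb P_\circ$ be $\mathbb P_\xi$ at $\xi=0$. The chain rule gives
$$\operatorname{KL}(\mathbb P_\circ\|\mathbb P_\xi)\le\tfrac12\gamma^2s^2\,\mathbb E_\circ\sum_t(\bar z_t^\top\xi)^2.$$
By (E.3) and $k\le r$, the average of this quantity over $\xi=\xi_0$ is at most $\varepsilon/2$. Its average over $\xi_1,\dots,\xi_k$ is at most $\varepsilon\|\Xi\|_{\rm op}^2/(2r)$, where $\Xi=[\xi_1\cdots\xi_k]$. Pinsker's inequality, convexity, the triangle inequality and Lemma F.3(a) give
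$$\mathbb E\operatorname{TV}(\mathbb P^0,\mathbb P^1)\le\frac{\sqrt\varepsilon}2\Big(1+\frac{\mathbb E\|\Xi\|_{\rm op}}{\sqrt r}\Big)\le\frac32\sqrt\varepsilon.$$

**Case $K>d^8$.** For a transcript $h$ of the block, let $f_h(\xi)=(d\mathbb P_\xi/d\mathbb P^0)(h)$. This is the exponential of a quadratic polynomial in $\xi$, and $\mathbb E_{\xi_0}f_h(\xi_0)=1$.

Let $\mathcal D$ be the largest discrepancy between $N(0,P)$ and the empirical measure of $\xi_1,\dots,\xi_k$, over all superlevel sets of quadratic polynomials. These sets have VC dimension $O(r^2)$, so Lemma F.3(b) gives $\mathbb E\mathcal D=O(r/\sqrt k)$.

Put $M=k^{1/4}$ and write $\min\{f_h,M\}=\int_0^M\mathbf 1\{f_h>y\}\,dy$. Then, for all $h$ simultaneously,
$$1-\frac1k\sum_{i=1}^kf_h(\xi_i)\le\mathbb E_{\xi_0}\big[f_h(\xi_0)\mathbf 1\{f_h(\xi_0)>M\}\big]+M\mathcal D.$$
Take positive parts and integrate over $h\sim\mathbb P^0$. This gives
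$$\operatorname{TV}(\mathbb P^0,\mathbb P^1)\le\mathbb P\big(f_h(\xi_0)>M\big)+M\mathcal D,$$
where the probability refers to the joint law $\xi_0\sim N(0,P)$, $h\sim\mathbb P_{\xi_0}$.

Under this law, $\mathbb E\log f_h(\xi_0)$ is the mutual information between $\xi_0$ and $h$. The posterior of $\xi_0$ is Gaussian, so (E.3) gives
$$\mathbb E\log f_h(\xi_0)=\frac12\mathbb E\log\det\Big(\mathbf I+s^2\sum_t\omega_t^2\bar z_t\bar z_t^\top\Big)\le\frac\varepsilon2\log k.$$
The negative part of $\log f_h(\xi_0)$ has mean at most $\mathbb E[1/f_h(\xi_0)]\le1$. Markov's inequality applied to the positive part yields $\mathbb P(f_h(\xi_0)>M)\le2\varepsilon+4/\log k$. Since $k\ge d^8$,
$$\mathbb E\operatorname{TV}(\mathbb P^0,\mathbb P^1)\le2\varepsilon+4/\log k+O(1/d)\le\tfrac12.\qquad∎$$

## F Auxiliary Lemmas

**Lemma F.1.** *Let $X_t$ be adapted to a filtration $(\mathcal F_t)$, and let $m_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$. Each inequality below holds for all $n$ simultaneously with probability at least $1-e^{-\iota}$.*

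*(a) If $0\le X_t\le R$, then $\sum_{t\le n}X_t\le2\sum_{t\le n}m_t+R\iota$. Likewise, $\sum_{t\le n}m_t\le2\sum_{t\le n}X_t+2R\iota$.*

*(b) If $m_t=0$, $|X_t|\le R$ and $0<\lambda\le1/R$, then $\sum_{t\le n}X_t\le\lambda\sum_{t\le n}\mathbb E[X_t^2\mid\mathcal F_{t-1}]+\iota/\lambda$.*

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. On $[-1,1]$ we have $e^x\le1+x+x^2$. Each of these gives an exponential supermartingale, and Ville's inequality applies. ∎

**Lemma F.2** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). *Let $z_t$ be predictable with $\|z_t\|_2\le2A$, and let $\epsilon_t$ be martingale differences with $|\epsilon_t|\le1$. Put $\Lambda_t=4A^2\mathbf I+\sum_{s<t}z_sz_s^\top$. Then $\sum_{t\le T}\|z_t\|_{\Lambda_t^{-1}}^2\le2d\log(1+T)$. Moreover, with probability at least $1-\delta$, for all $t\le T$,*
$$\Big\|\sum_{s<t}\epsilon_sz_s\Big\|_{\Lambda_t^{-1}}^2\le d\log(1+T)+2\log(1/\delta).$$

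**Lemma F.3** (Vershynin, 2018, Theorems 7.3.1 and 8.3.23).

*(a) An $r\times k$ matrix with independent standard normal entries has expected operator norm at most $\sqrt r+\sqrt k$.*

*(b) For $k$ i.i.d. samples and a class of sets with VC dimension $N\ge1$, the expected largest difference between empirical and true probabilities is $O(\sqrt{N/k})$.*

**Lemma F.4.** *Let $\Phi$ be the standard normal distribution function. For either choice of $\mu_0$ in Theorem 5.6, there is a random variable $\omega>0$ with $\mathbb E\omega^2\le1$ and $\mu_0(u)=\mathbb E\Phi(\omega u)$ for all $u$.*

*Proof.* For $\mu_0=\Phi$, take $\omega=1$. The logistic distribution is a scale mixture of centered normal distributions (Andrews and Mallows, 1974), which gives the representation. Its density satisfies
$$\mathbb E\big[\omega e^{-\omega^2u^2/2}\big]/\sqrt{2\pi}=\tfrac14-\tfrac{u^2}{16}+O(u^4).$$
Subtract this identity from its value at $u=0$, divide by $u^2$, and let $u\to0$. Monotone convergence gives $\mathbb E\omega^3=\sqrt{2\pi}/8<1$, and hence $\mathbb E\omega^2<1$. ∎
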